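\documentclass[acmsmall,nonacm]{acmart}

\usepackage{amsmath}

\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\CDF}{\operatorname{CDF}_{1-\rho}}

\begin{document}

\title{On the Convergence Rate of the Fixed Point Iteration for Least Loaded Server Selection at All Stable Loads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The LL(d) policy sends each job to the least loaded of $d\geq 2$ randomly sampled servers and models both late binding and replication with cancellation-on-start. Its large-scale workload distribution solves an integral equation. Hellemans and Van Houdt proved that the associated fixed point iteration converges if the load $\rho$ satisfies $d\rho^d<1$. We remove this restriction and determine how fast the iteration converges from its worst starting point.

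For every $\rho<1$ and every job size distribution with finite mean, the iteration is a contraction in Thompson's metric. We give the factor explicitly and show that no smaller geometric rate holds uniformly over job size distributions. For $d=2$ it equals $1-\sqrt{1-\rho^2}$.

At high load the iteration is much faster than this factor suggests. For fixed $d$ and any fixed, sufficiently small tolerance, we prove that $\Theta(\log^2\frac{1}{1-\rho})$ iterations are necessary and sufficient in the worst case over job size distributions. For each individual job size distribution we show that the convergence is faster than geometric and find the order of the $n$-th root of the error.

As an application, the limiting LL(d) response time is shown to be a stochastic lower bound for stationary first-come-first-served systems of any size that choose among $d$ servers, sampled with replacement, without knowing the size of the job.
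\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Dispatchers in large clusters often consult only a few servers per job. The best known rule of this type, SQ(d), samples $d$ servers and picks the one with the fewest jobs \cite{VDK,Mitz}. When job sizes vary widely, the number of jobs says little about the waiting time. Schedulers with {\it late binding} \cite{Sparrow} therefore give the job to the sampled server that can start it first. If network delays are ignored, this is the LL(d) policy: a job joins the sampled server with the least work.

Bramson, Lu and Prabhakar \cite{BLP} proved that the stationary workloads under LL(d) become independent as the number of servers grows. Building on this, Hellemans and Van Houdt \cite{HVH} characterized the limiting workload distribution by an integral equation. They solved it for exponential job sizes and reduced it to differential equations for phase-type and deterministic job sizes. For general job sizes they proposed a fixed point iteration and showed that it has Lipschitz constant at most $d\rho^d$ in the Kolmogorov metric, where $\rho$ is the load \cite[Theorem 4.3]{HVH}. This yields convergence for $\rho<d^{-1/d}$, which for $d=2$ means $\rho<0.707\ldots$ Their numerical experiments suggested fast convergence for all $\rho<1$, for light as well as heavy tails.

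Later work extended the equation to other workload dependent policies \cite{HBVH} and to dispatchers with memory \cite{HVHmem}, proved asymptotic independence for a broader class of policies \cite{SS}, and found the mean waiting time as $\rho\to1$ for exponential job sizes \cite{HVHcrit}. To our knowledge the convergence theorem of \cite{HVH} has not been improved.

In this paper we prove that the iteration is fast at every load and quantify how fast. Convergence alone is not the difficulty, as it can be deduced from the classical Picard estimate (see Section \ref{sec:contraction}). That estimate, however, gives no guarantee that is uniform over job size distributions. Throughout, the error is the Kolmogorov distance to the solution, maximized over the starting point, and job sizes are only assumed to be positive with finite mean. We obtain the following results.
\begin{enumerate}
\item For all $\rho<1$ the iteration is a contraction in Thompson's metric with factor
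\[
\kappa=\max_{0\le x\le\rho}\frac{d\,x^{d-1}(\rho-x)}{1-x^d}\le\rho^d .
\]
For fixed $\rho$ and $d$, the largest error after $n$ iterations over all job size distributions is $\Theta(\kappa^n)$, so $\kappa$ is optimal.
\item The error after $n+1$ iterations is at most $C\log^2(\frac{e}{1-\rho})/n$ for an absolute constant $C$. For fixed $d$ and a fixed tolerance below $1/(32d)$, the worst-case number of iterations is $\Theta(\log^2\frac1{1-\rho})$ as $\rho\to1$. We also find its order when the tolerance shrinks with $1-\rho$, except for tolerances of size $(1-\rho)^{1/2+o(1)}$.
\item For fixed $\rho$, $d$ and a fixed job size distribution with mean one, the $n$-th root of the error is of order $\frac1n\int_0^n\bar G_e(s)^{d-1}ds$, where $\bar G_e$ is the tail of the residual job size. If this integral stays bounded, we identify the constant.
\item The limiting LL(d) response time is a stochastic lower bound for every stationary first-come-first-served (FCFS) system that chooses among the $d$ sampled servers without knowing the size of the job. In \cite{HVH} this was shown for the limit of SQ(d) with exponential job sizes.
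\end{enumerate}

Several of our tools are classical. The metric is due to Thompson \cite{Thompson}, and the closely related projective metric was applied to nonlinear Volterra equations by Bushell and Okrasi\'nski \cite{BO}. Comparing with a slightly scaled kernel is an analytic form of sprinkling in percolation \cite{Grimmett}, translates of a solution are standard barriers in the theory of travelling fronts \cite{FM}, and Section \ref{sec:fixedG} uses a weighted norm in the manner of Bielecki \cite{Bielecki}. The main new step is Theorem \ref{th:sens}, a sensitivity bound for the integral equation that is logarithmic in $1-\rho$ and holds for all job size distributions at once.

Section \ref{sec:model} introduces the model and Section \ref{sec:contraction} the optimal contraction factor. The sensitivity bound is proved in Section \ref{sec:sens} and applied to high loads in Section \ref{sec:high}. Section \ref{sec:fixedG} treats a fixed job size distribution, Section \ref{sec:versus} compares LL(d) with other policies, and Section \ref{sec:concl} concludes.

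\section{Model description}\label{sec:model}

There are $N$ servers, each working at rate one whenever it has work. Jobs arrive as a Poisson process with rate $\lambda N$. Each job samples $d\geq2$ servers uniformly with replacement and joins one with the least work among them. Job sizes are independent with cdf $G$, where $G(0)=0$ and the mean $\E[G]$ is finite. We assume $\rho=\lambda\E[G]\in(0,1)$ and write $\bar F=1-F$ and $(f*g)(s)=\int_0^sf(s-u)g(u)\,du$.

As $N\to\infty$, the stationary workloads of any fixed set of servers become independent with a common cdf $F^*$ \cite[Theorem 2.2]{BLP}. By \cite[Theorem 4.1]{HVH}, $F^*$ is a fixed point of
\begin{equation}\label{eq:T}
TF=1-\rho+\lambda\,\bar G*(1-\bar F^d).
\end{equation}
The derivation in \cite{HVH} is written for $G$ with a density. Our proofs only use the operator $T$ and need no density.

Let $\mathcal B$ be the set of measurable functions from $[0,\infty)$ to $[1-\rho,1]$, and let $\CDF\subset\mathcal B$ be the set of cdfs with $F(0)=1-\rho$. The operator $T$ preserves the pointwise order and maps $\mathcal B$ into itself. It also maps $\CDF$ into itself \cite[Lemma 4.2]{HVH}. The fixed point iteration is $F_{n+1}=TF_n$.

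To $F\in\mathcal B$ we associate $H=1-\bar F^d$, and we carry sub- and superscripts over from $F$ to $H$. Thus $H^*$ is the limiting waiting time cdf under FCFS. We always have $e^{-\ell}\le H\le1$, where
\[
\ell=\log\frac1{1-\rho^d}\le\log\frac1{1-\rho}.
\]

\section{Contraction at every load}\label{sec:contraction}

Besides the Kolmogorov metric $d_K(F_1,F_2)=\sup_s|F_1(s)-F_2(s)|$, we use Thompson's metric between the waiting time distributions,
\[
d_T(F_1,F_2)=\sup_{s\geq0}\left|\log\frac{H_1(s)}{H_2(s)}\right| .
\]
The space $(\mathcal B,d_T)$ is complete, and
\begin{equation}\label{eq:metrics}
d_K(TF_1,TF_2)\le\sup_s|H_1(s)-H_2(s)|\le d_T(F_1,F_2)\le\ell .
\end{equation}
Define
\[
q(x)=\frac{d\,x^{d-1}(\rho-x)}{1-x^d},\qquad \kappa=\max_{0\le x\le\rho}q(x).
\]

\begin{theorem}\label{th:contraction}
For every $G$, $d\ge2$ and $\rho<1$, and all $F_1,F_2\in\mathcal B$,
\[
d_T(TF_1,TF_2)\le\kappa\,d_T(F_1,F_2).
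\]
We have $\kappa\le\rho^d$ and $\kappa\le1-\sqrt{1-\rho^2}$, the latter with equality if $d=2$. Hence $T$ has a unique fixed point $F^*$ in $\mathcal B$, it lies in $\CDF$, and
\[
d_K(T^nF_0,F^*)\le\ell\,\kappa^{n-1}\qquad(F_0\in\mathcal B,\ n\geq1).
\]
\end{theorem}
\begin{proof}
The functions $TF_1$ and $TF_2$ agree at $s=0$. Fix $s>0$ and let $z_i=(\bar G*H_i)(s)/\E[G]\in(0,1]$. Then $|\log(z_1/z_2)|\le d_T(F_1,F_2)$ and
\[
1-(1-TF_i(s))^d=\psi(z_i),\qquad \psi(z)=1-\rho^d(1-z)^d .
\]
The derivative of $\log\psi(z)$ with respect to $\log z$ is
\[
\frac{z\psi'(z)}{\psi(z)}=\frac{\rho^d\,d\,z(1-z)^{d-1}}{\psi(z)}=q\big(\rho(1-z)\big)\in[0,\kappa],
\]
so the contraction follows from the mean value theorem. Since $\psi(z)\geq1-(1-z)^d\geq d\,z(1-z)^{d-1}$, the same display gives $\kappa\le\rho^d$.

For $0<x<\rho$, the expression $q(x)=\frac{\rho-x}{x}\cdot\frac{d}{x^{-d}-1}$ decreases in $d$. For $d=2$, the inequality $q(x)\le c$ reads $(2-c)x^2-2\rho x+c\geq0$. When $c=1-\sqrt{1-\rho^2}$, this quadratic has a double root at $\rho/(2-c)\in(0,\rho)$. This proves the second bound and the case of equality.

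The remaining claims follow from Banach's theorem and \eqref{eq:metrics}, as $\CDF$ is closed under uniform limits.
\end{proof}

\begin{remark}
Suppose $H=1-\bar F^d$ is replaced by $H=\varphi(F)$, with $\varphi$ increasing, concave and differentiable, $\varphi(0)=0$ and $\varphi(1)=1$. This covers, for example, a random number of sampled servers. With $y=1-\rho+\rho z$ the logarithmic derivative above becomes $\rho z\varphi'(y)/\varphi(y)\le\rho z/y\le\rho$, so we again have a contraction at every load.
\end{remark}

To state that $\kappa$ is optimal, we fix $\rho$ and $d$ and define, for $n\geq1$,
\[
\err_n(G)=\sup_{F_0\in\CDF}d_K(T^nF_0,F^*),\qquad \Err_n=\sup_G\,\err_n(G),
\]
where $\lambda=\rho/\E[G]$. Both are non-increasing in $n$. Let $F_n^+$ and $F_n^-$ be the iterates started from the constant functions $F_0^+=1$ and $F_0^-=1-\rho$.

\begin{lemma}\label{lem:extreme}
For $n\geq1$ we have $F_n^-\le F^*\le F_n^+$ and
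\[
\err_n(G)=\max\big\{d_K(F_n^+,F^*),\,d_K(F_n^-,F^*)\big\}.
\]
\end{lemma}
\begin{proof}
Monotonicity gives $F_n^-\le T^nF_0\le F_n^+$ for all $F_0\in\mathcal B$. Conversely, the cdfs $1-\rho\one_{[0,c)}$ converge on $(0,\infty)$ to $F_0^+$ as $c\to0$ and to $F_0^-$ as $c\to\infty$. By dominated convergence their $n$-th iterates converge pointwise to $F_n^+$ and $F_n^-$.
\end{proof}

\begin{theorem}\label{th:optimal}
For all $x\in(0,\rho)$ and $n\geq1$ we have $\Err_n\geq\frac12(\rho-x)\,q(x)^n$. In particular, $\Err_n=\Theta(\kappa^n)$ as $n\to\infty$ for fixed $\rho$ and $d$.
\end{theorem}
\begin{proof}
Let $p=(\rho-x)/(\rho(1-x^d))\in(0,1)$. For $M>1$, choose $\lambda$ and a distribution $G$ on $\{1,M\}$ such that
\[
\lambda\bar G=\rho p\,\one_{[0,1)}+\frac{\rho(1-p)}{M}\,\one_{[0,M)} .
\]
The load is $\rho$. Put $f(y)=\rho-\rho p(1-y^d)$, $x_0^+=0$, $x_0^-=\rho$ and $x_{j+1}^\pm=f(x_j^\pm)$. By \eqref{eq:T} and induction on $j$, $\bar F_j^\pm(s)\to x_j^\pm$ as $M\to\infty$ for each fixed $s\geq j$.

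The function $f$ is increasing and convex, with $f(x)=x$ and $f'(x)=q(x)$. Hence $x_n^+\le x$ and $x_n^--x\geq q(x)^n(\rho-x)$. Lemma \ref{lem:extreme} gives $2\Err_n\geq x_n^--x_n^+$, which proves the bound. For the last claim, note that $q$ attains its maximum in $(0,\rho)$ and use Theorem \ref{th:contraction}.
\end{proof}

\begin{remark}
The Picard estimate $F_n^+(s)-F_n^-(s)\le(d\lambda s)^n/n!$ and the monotonicity of cdfs give $\err_n(G)\le\bar F^*(S)+(d\lambda S)^n/n!$ for every $S$. This also proves convergence for all $\rho<1$, but only at a speed that depends on the tail of $F^*$.
\end{remark}

\section{Sensitivity of the integral equation}\label{sec:sens}

Theorem \ref{th:contraction} guarantees a small error only after more than $(1-\rho)^{-1/2}$ iterations when $\rho$ is close to one. To do better, we study how the solution of the integral equation reacts when its kernel is multiplied by a constant.

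Let $\varepsilon=d(1-\rho)$ and $\phi(y)=1-\big((1-y/d)^+\big)^d$ for $y\geq0$. The function $\phi$ is non-decreasing, concave and $1$-Lipschitz, with $\phi(0)=0$ and $\phi(\varepsilon)=e^{-\ell}$. With $k=d\lambda\bar G$, the iteration reads $H_{n+1}=\phi(\varepsilon+k*H_n)$, and $H^*$ solves
\begin{equation}\label{eq:H}
H=\phi(\varepsilon+k*H).
\end{equation}
In this section $k:[0,\infty)\to[0,\infty)$ is {\it any} non-increasing integrable function. Successive approximation from zero converges uniformly on bounded intervals, so \eqref{eq:H} has a solution $H$, which is unique by Gronwall's inequality. The approximations show that $H$ is continuous and non-decreasing, that $H(0)=e^{-\ell}$, and that $H$ increases with $k$. We set $H(s)=0$ for $s<0$. Replacing $k(t)$ by $\tau k(\tau t)$ and $H(s)$ by $H(\tau s)$ preserves \eqref{eq:H}, so the unit of time can be chosen freely.

\subsection{The linearized equation}

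Let $a(h)=(1-h)^{1-1/d}$, so that $\phi'(y)=a(\phi(y))$. For $0\le y_1\le y_2$, $h_i=\phi(y_i)$ and $D=h_2-h_1$ we have
\begin{align}
a(h_2)(y_2-y_1)&\le D-D^2/4,\label{eq:A}\\
y_2-y_1&\geq(1+h_2/4)D,\label{eq:B}\\
y_2&\le h_2+h_2^2\qquad\text{if }h_2\le1/2.\label{eq:C}
\end{align}
Indeed, if $y_2<d$ then $y_2-y_1=\int_{h_1}^{h_2}dh/a(h)$. The three bounds follow, in order, from
\[
\frac{a(h_2)}{a(h)}\le\sqrt{1-(h_2-h)}\le1-\frac{h_2-h}2,\qquad
\frac1{a(h)}\geq1+\frac h2,\qquad
\frac1{a(h)}\le1+2h\quad(h\le\tfrac12).
\]
If $y_2\geq d$, the left side of \eqref{eq:A} vanishes, and \eqref{eq:B} follows by continuity because $\phi$ is constant on $[d,\infty)$.

For locally bounded measurable $f$ define
\[
Kf=a(H)\cdot(k*f),\qquad Rf=\sum_{j\geq0}K^jf .
\]
The series converges, as $|K^jf(s)|\le\sup_{[0,s]}|f|\cdot(k(0)s)^j/j!$. Thus $R$ is the inverse of $\mathrm{Id}-K$ and preserves order. For locally bounded $V$ and $S\le\infty$ this gives two comparison principles.
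\begin{enumerate}
\item[(P1)] If $V-KV\geq f$ on $[0,S)$, then $V\geq Rf$ on $[0,S)$. The same holds with both inequalities reversed.
\item[(P2)] If $f$ vanishes outside $[0,S)$, $V\geq KV$ everywhere and $Rf\le V$ on $[0,S)$, then $Rf\le V$ everywhere.
\end{enumerate}
For (P2), note that $U=(Rf-V)^+$ satisfies $U\le KU$, so that $U\le K^jU\to0$.

We will compare with the increments $D_\sigma(s)=H(s)-H(s-\sigma)$, where $0<\sigma\le\infty$ and $D_\infty=H$. Let $y=\varepsilon+k*H$ on $[0,\infty)$ and $y=0$ on $(-\infty,0)$, so that $H=\phi(y)$ on the whole line. For $s\geq0$,
\[
y(s)-y(s-\sigma)=\varepsilon\one_{[0,\sigma)}(s)+(k*D_\sigma)(s).
\]
Therefore \eqref{eq:A} and \eqref{eq:B} yield
\begin{align}
D_\sigma-KD_\sigma&\geq D_\sigma^2/4+a(H)\,\varepsilon\one_{[0,\sigma)}&&\text{on }[0,\infty),\label{eq:super}\\
(1+H/4)D_\sigma&\le k*D_\sigma&&\text{on }[\sigma,\infty).\label{eq:sub}
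\end{align}

\subsection{Growth of the solution}

Define
\[
I_h=\{s\geq0:H(s)<h\}=[0,s_h),\qquad B(\tau)=\int_0^\infty k(t)e^{-t/\tau}dt .
\]
The function $B$ increases continuously from $0$ to $\int k$. The first lemma bounds the time that $H$ needs to double while it is below $h$.

\begin{lemma}\label{lem:double}
If $0<h\le1/2$ and $B(\tau)=1+h$, then $H(s-3\tau)\le H(s)/2$ for all $s\in I_h$.
\end{lemma}
\begin{proof}
We may assume $\tau=1$ and $s\geq3$. Then $p(t)=k(t)e^{-t}/(1+h)$ is a probability density. By \eqref{eq:C} we have $k*H\le(1+h)H$ on $I_h$. The bounded function $Z(u)=e^{-u}H(u)$ therefore satisfies $\int p(t)Z(u-t)\,dt\le Z(u)$ for $u\le s$.

Consider a random walk that starts at $s$ and moves to the left by independent steps with density $p$. Along this walk $Z$ is a non-negative supermartingale. Stop the walk when it first falls below $s-2$. As $k$ is non-increasing, $p(t+1)\le p(t)/e$. Hence, for any $r\geq0$, a step that exceeds $r$ exceeds $r+1$ with conditional probability at most $1/e$. The walk thus stops in $[s-3,s-2)$ with probability at least $1-1/e$, and optional stopping gives
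\[
e^{-s}H(s)\geq(1-1/e)\,e^{-(s-2)}H(s-3).
\]
The claim follows since $e^2-e>2$.
\end{proof}

We now introduce a level $h_0$ that separates two parts of the argument. If $\int k\le1$, let $h_0=0$. Otherwise define $\tau_0$ by $B(\tau_0)=1$ and let
\[
\eta=B(2\tau_0)-1>0,\qquad h_0=\min\{\eta,1/2\}.
\]
The next lemma shows that, for $h\geq h_0$, there is a shift which halves $H$ below level $h$ and yet changes $H$ by only $O(h)$ at {\it all} levels.

\begin{lemma}\label{lem:shift}
If $h\geq h_0$ and $h>e^{-\ell}$, there is a $\sigma\in(0,\infty]$ such that
\[
D_\sigma\geq H/2\ \text{ on }I_h\qquad\text{and}\qquad D_\sigma\le144h\ \text{ on }[0,\infty).
\]
\end{lemma}
\begin{proof}
If $h\geq1/2$ or $s_h=\infty$, take $\sigma=\infty$. In the remaining case we first find $\sigma\in(0,s_h]$ and $\gamma\geq0$ such that $D_\sigma\geq H/2$ on $I_h$ and
\begin{equation}\label{eq:split}
\int_0^\infty(k(t)-\gamma)^+dt\le1+6h,\qquad\gamma\sigma\le30h .
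\end{equation}
If $\int k\le1+h$, take $\sigma=s_h$ and $\gamma=0$. Otherwise choose $\tau$ with $B(\tau)=1+h$, and take $\sigma=\min\{3\tau,s_h\}$ and $\gamma=k(\tau)$. Then $D_\sigma\geq H/2$ on $I_h$, trivially if $\sigma=s_h$ and by Lemma \ref{lem:double} if $\sigma=3\tau$. Since $h_0\le h<1/2$, we have $\eta\le h$ and so $\tau\geq2\tau_0$. Let $J=\int_0^\tau k(t)(t/\tau)\,dt$. Using $e^{-x}-e^{-2x}\geq x/5$ on $[0,1]$, we find
\[
h\geq B(\tau)-B(\tau/2)\geq J/5 .
\]
Consequently $\int(k-\gamma)^+\le\int_0^\tau k\le B(\tau)+J\le1+6h$ and $\gamma\tau\le2J\le10h$, which proves \eqref{eq:split}.

Let $M$ be the supremum of $D_\sigma$ on a bounded interval $[0,S]$, and suppose $M>h$. We have $D_\sigma=H<h$ on $[0,\sigma)$, and $D_\sigma$ is continuous on $[\sigma,\infty)$. So $M$ is attained at some $s\in[\sigma,S]$. Note that $\int_0^sD_\sigma=\int_{s-\sigma}^sH\le\sigma H(s)$. Inserting $k\le(k-\gamma)^++\gamma$ in \eqref{eq:sub} gives
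\[
\big(1+H(s)/4\big)M\le(1+6h)M+30hH(s).
\]
As $M\le H(s)$, we obtain $H(s)M/4\le36hH(s)$, that is, $M\le144h$.
\end{proof}

Below level $h_0$ we use a different comparison function.

\begin{lemma}\label{lem:low}
If $h_0>0$, then $RH\le612(1+\ell)H/h_0$ on $I_{h_0}$.
\end{lemma}
\begin{proof}
We may assume $\tau_0=1$. Let $V(s)=(1+s)H(s)$ and $s\in I_{h_0}$. By \eqref{eq:super} with $\sigma=\infty$, and since $a(H(s))\geq1/2$,
\begin{align*}
(V-KV)(s)&=(1+s)(H-KH)(s)+a(H(s))\int_0^\infty tk(t)H(s-t)\,dt\\
&\geq\frac12\Big(\varepsilon+\int_0^\infty tk(t)H(s-t)\,dt\Big).
\end{align*}
From $0\le H(s-t)\le H(s)$ we get $tH(s-t)\geq\frac12H(s-t)-(\frac12-t)^+H(s)$. Moreover, $\varepsilon+(k*H)(s)\geq H(s)=H(s)\int k(t)e^{-t}dt$. With $m=\int_0^{1/2}tk(t)\,dt$ it follows that
\[
\varepsilon+\int_0^\infty tk(t)H(s-t)\,dt\geq H(s)\int_0^\infty k(t)\Big(\tfrac12e^{-t}-(\tfrac12-t)^+\Big)dt\geq\frac m2H(s),
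\]
because the term in large parentheses is non-negative and is at least $t/2$ on $[0,\frac12]$. Since $k$ is non-increasing, $k(1/2)\le8m$ and
\[
\eta=\int_0^\infty k(t)(e^{-t/2}-e^{-t})\,dt\le\frac12\int_0^\infty tk(t)e^{-t/2}dt\le\frac m2+2k(1/2)\le17m .
\]
Thus $V-KV\geq h_0H/68$ on $I_{h_0}$, and (P1) gives $RH(s)\le68(1+s)H(s)/h_0$.

The solution of $B(\tau)=1+h_0$ satisfies $\tau\le2$. By Lemma \ref{lem:double}, $H(u-6)\le H(u)/2$ for $u\in I_{h_0}$. Hence $1\geq H(s)\geq2^{\lfloor s/6\rfloor}e^{-\ell}$, which implies $1+s\le9(1+\ell)$.
\end{proof}

\subsection{Scaling the kernel}

For real $\theta$, let $H^{(\theta)}$ be the solution of \eqref{eq:H} with kernel $e^\theta k$ and the same $\varepsilon$.

\begin{theorem}\label{th:sens}
There is an absolute constant $C_1$ such that for all $d\geq2$, $\rho\in(0,1)$, all non-increasing integrable $k\geq0$ and all $\theta\le\theta'$,
\[
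0\le H^{(\theta')}-H^{(\theta)}\le C_1(1+\ell)(\theta'-\theta)\qquad\text{on }[0,\infty).
\]
\end{theorem}
\begin{proof}
We first show that there is an absolute constant $C_0$ such that, for every such kernel,
\begin{equation}\label{eq:RH}
RH\le C_0(1+\ell).
\end{equation}
Split $H$ according to its value:
\[
H\le H\one_{I_{h_0}}+\sum_hH\one_{\{h/2\le H<h\}},
\]
where the sum runs over those $h\in\{2,1,\frac12,\frac14,\dots\}$ that exceed both $h_0$ and $e^{-\ell}$. It has at most $2+\ell/\log2$ terms. For each of them take $\sigma$ from Lemma \ref{lem:shift}. On $\{h/2\le H<h\}$ we have $H\le2H^2/h\le8D_\sigma^2/h$. By \eqref{eq:super} and (P1),
\[
R\big(H\one_{\{h/2\le H<h\}}\big)\le\frac8hR(D_\sigma^2)\le\frac{32}hD_\sigma\le32\cdot144 .
\]
If $I_{h_0}$ is not empty, take $\sigma$ from Lemma \ref{lem:shift} with $h=h_0$. Lemma \ref{lem:low} gives
\[
R\big(H\one_{I_{h_0}}\big)\le1224(1+\ell)D_\sigma/h_0
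\]
on $I_{h_0}$. By \eqref{eq:super} and (P2) this holds everywhere, and the right side is at most $1224\cdot144\,(1+\ell)$. Adding the terms proves \eqref{eq:RH}.

Now fix $S<\infty$. By Gronwall's inequality, $H^{(\theta)}$ depends continuously on $\theta$ in the uniform norm on $[0,S]$. As $H^{(\theta)}\geq e^{-\ell}$, we can cut $[\theta,\theta']$ into finitely many pieces $[\vartheta,\vartheta+\alpha]$ such that $\alpha\le1$ and $H^{(\vartheta+\alpha)}\le2H^{(\vartheta)}$ on $[0,S]$. For one such piece, write $H=H^{(\vartheta)}$ and $\tilde H=H^{(\vartheta+\alpha)}$, and let $K$ and $R$ belong to the kernel $e^\vartheta k$. The concavity of $\phi$ and the bound $KH\le H$ from \eqref{eq:super} give
\[
\tilde H-H\le K(\tilde H-H)+(e^\alpha-1)K\tilde H\le K(\tilde H-H)+4\alpha H\qquad\text{on }[0,S).
\]
By (P1) and \eqref{eq:RH}, $\tilde H-H\le4C_0(1+\ell)\alpha$ on $[0,S)$. Summing over the pieces and letting $S\to\infty$ proves the upper bound. The lower bound holds because the solution increases with the kernel.
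\end{proof}

\begin{remark}
Theorem \ref{th:sens} also limits the effect of a misspecified job size distribution. Suppose two systems have the same $d$ and the same load, and $e^{-\alpha}\lambda_1\bar G_1\le\lambda_2\bar G_2\le e^\alpha\lambda_1\bar G_1$. Then their limiting waiting time cdfs differ by at most $C_1(1+\ell)\alpha$.
\end{remark}

\section{Number of iterations at high load}\label{sec:high}

We now show that after $n$ steps the iterate lies between two exact solutions whose kernels differ by a factor $e^{2\ell/n}$. Theorem \ref{th:sens} then bounds the error.

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that for all $d\geq2$, $\rho\in(0,1)$ and $n\geq1$,
\[
\Err_{n+1}\le C\,\frac{\ell(1+\ell)}{n}.
\]
\end{theorem}
\begin{proof}
Fix $G$ and $F_0$, and let $k=d\lambda\bar G$ and $\alpha=\ell/n$. We claim that
\[
e^{-(n-j)\alpha}H^{(-\alpha)}\le H_j\le e^{(n-j)\alpha}H^{(\alpha)},\qquad 0\le j\le n .
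\]
For $j=0$ this holds because $H_0$ and $H^{(\pm\alpha)}$ take values in $[e^{-\ell},1]$. Assume it holds for some $j<n$ and let $c=e^{(n-j-1)\alpha}\geq1$. As $\phi$ is concave with $\phi(0)=0$,
\begin{align*}
H_{j+1}&\le\phi\big(c\,(\varepsilon+e^{\alpha}k*H^{(\alpha)})\big)\le c\,H^{(\alpha)},\\
H_{j+1}&\geq\phi\big(c^{-1}(\varepsilon+e^{-\alpha}k*H^{(-\alpha)})\big)\geq c^{-1}H^{(-\alpha)} .
\end{align*}
This proves the claim. Thus both $H_n$ and $H^*=H^{(0)}$ lie between $H^{(-\alpha)}$ and $H^{(\alpha)}$. Theorem \ref{th:sens} gives $|H_n-H^*|\le2C_1(1+\ell)\ell/n$, and \eqref{eq:metrics} completes the proof.
\end{proof}

The square of the logarithm cannot be avoided. It appears when a fraction $1/(d\rho)$ of the work is brought by very short jobs.

\begin{theorem}\label{th:lower}
If $n\geq1$ and $n\sqrt{1-\rho}\le1/(32d)$, then
\[
\Err_n\geq\frac1{32d}\min\Big\{1,\ \frac1n\log^2\frac1{n\sqrt{1-\rho}}\Big\}.
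\]
\end{theorem}
\begin{proof}
The assumption implies $d\rho-1\geq1/2$. For large $M$, choose $\lambda$ and a two-point distribution $G$ such that
\[
k=d\lambda\bar G=M\one_{[0,1/M)}+\one_{[0,d\rho-1)} .
\]
The load is $\rho$. Let $Qf(s)=f(s)+\int_0^sf(u)\,du$, and define continuous functions on $[0,\frac12]$ by
\[
P_0^+=1,\qquad P_0^-=\phi(\varepsilon),\qquad P_{j+1}^\pm=\phi(\varepsilon+QP_j^\pm).
\]
By induction on $j$, $H_j^\pm\to P_j^\pm$ as $M\to\infty$, uniformly on compact subsets of $(0,\frac12)$. As $H_n^+-H_n^-\le d(F_n^+-F_n^-)$, Lemma \ref{lem:extreme} gives $2d\Err_n\geq P_n^+-P_n^-$ on $(0,\frac12)$.

The function $w(s)=s/2$ satisfies $Qw=w+w^2$, so $\phi(Qw)\geq w$ by \eqref{eq:C}. Hence $P_j^+\geq w$ for all $j$. On the other hand, $\phi(y)\le y$ gives
\[
P_n^-(s)\le\varepsilon\sum_{j=0}^n(Q^j1)(s)\le(n+1)\varepsilon\sum_{i=0}^n\binom ni\frac{s^i}{i!}\le2n\varepsilon\sum_{i\geq0}\frac{(ns)^i}{(i!)^2}\le2n\varepsilon\,e^{2\sqrt{ns}} .
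\]
Let $L=-\log(n\sqrt{1-\rho})\geq\log(32d)$ and $s=\frac14\min\{1,L^2/n\}$. Then $s\geq1/(4n)$, $2\sqrt{ns}\le L$ and $\varepsilon=de^{-2L}/n^2$. It follows that
\[
P_n^-(s)\le\frac{2de^{-L}}n\le\frac1{16n}\le\frac s4 .
\]
Therefore $2d\Err_n\geq s/4$, which is the claim.
\end{proof}

Let $n^*(\rho,\delta)=\min\{n\geq1:\Err_n\le\delta\}$. This is the number of iterations that guarantees tolerance $\delta$ for every job size distribution and every starting point.

\begin{corollary}\label{cor:count}
Fix $d\geq2$ and $\beta\in(0,1/2)$. As $\rho\to1$,
\[
n^*(\rho,\delta)=
\begin{cases}
\Theta\Big(\dfrac1\delta\log^2\dfrac1{1-\rho}\Big)&\text{if }(1-\rho)^{1/2-\beta}\le\delta<\dfrac1{32d},\\[3mm]
\Theta\Big(\dfrac1{\sqrt{1-\rho}}\log\dfrac1\delta\Big)&\text{if }0<\delta\le(1-\rho)^{1/2+\beta},
\end{cases}
\]
uniformly in $\delta$, with constants that depend only on $d$ and $\beta$.
\end{corollary}
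\begin{proof}
Let $\Lambda=\log\frac1{1-\rho}\geq\ell$. In the first case the upper bound follows from Theorem \ref{th:upper}. For the lower bound take $n=\lfloor\beta^2\Lambda^2/(256d\delta)\rfloor$. For $\rho$ close to one,
\[
-\log(n\sqrt{1-\rho})\geq\beta\Lambda-2\log\Lambda\geq\beta\Lambda/2\geq\log(32d),
\]
so Theorem \ref{th:lower} gives $\Err_n\geq\min\{1/(32d),2\delta\}>\delta$.

In the second case $\Lambda\le1/\delta$, and Theorem \ref{th:contraction} gives $\Err_n\le\delta^{-1}e^{-(n-1)\sqrt{1-\rho}}$. This yields the upper bound. For the lower bound take $x=1-\sqrt{1-\rho}$ in Theorem \ref{th:optimal}. Then $\rho-x=x(1-x)$ and $q(x)\geq x^d$, so for $\rho\geq3/4$,
\[
\Err_n\geq\tfrac14\sqrt{1-\rho}\;e^{-2dn\sqrt{1-\rho}}\geq\tfrac14\,\delta^{1/(1+2\beta)}e^{-2dn\sqrt{1-\rho}} .
\]
Hence $\Err_n\le\delta$ requires $2dn\sqrt{1-\rho}\geq\frac{2\beta}{1+2\beta}\log\frac1\delta-\log4$.
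\end{proof}

\section{Impact of the job size distribution}\label{sec:fixedG}

The distributions used in the lower bounds above depend on $n$. We now fix $G$, $\rho$ and $d$, and show that the convergence is eventually faster than geometric, at a speed set by the tail of $G$. The error does not depend on the unit of time, so we take $\E[G]=1$ and write $\bar G_e(s)=\int_s^\infty\bar G(u)\,du$. Constants in this section may depend on $G$, $\rho$ and $d$. Define
\[
b(s)=d\rho\,\bar F^*(s)^{d-1},\qquad A(s)=\int_0^sb(u)\,du .
\]
The non-increasing function $b$ is the arrival rate at a server with workload $s>0$ in the limiting system.

\begin{lemma}\label{lem:A}
The function $b$ is positive, and $A(n)=\Theta\big(\int_0^n\bar G_e(s)^{d-1}ds\big)$ as $n\to\infty$.
\end{lemma}
\begin{proof}
The equation $F^*=TF^*$ can be written as $\bar F^*=\rho\bar G_e+\rho\,\bar G*(\bar F^*)^d$. At a first zero of the continuous function $\bar F^*$ the right side would be positive, so there is no such zero. Splitting the convolution at $s/2$ gives
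\[
\rho\bar G_e(s)\le\bar F^*(s)\le\bar G_e(s/2)+\bar F^*(s/2)^d .
\]
The left inequality gives the lower bound on $A(n)$. The right one implies
\[
\int_0^n(\bar F^*)^{d-1}\le2^{d-1}\int_0^n\bar G_e^{\,d-1}+2^{d-1}\int_0^n(\bar F^*)^{d(d-1)} .
\]
Since $\bar F^*(s)\to0$, the last term is at most a constant plus half of the left side.
\end{proof}

\begin{theorem}\label{th:fixedG}
For every fixed $G$ with mean one, $d\geq2$ and $\rho\in(0,1)$,
\begin{equation}\label{eq:root}
\err_n(G)^{1/n}=\Theta\Big(\frac1n\int_0^n\bar G_e(s)^{d-1}ds\Big)\qquad\text{as }n\to\infty,
\end{equation}
and this quantity tends to zero. If $\int_0^\infty\bar G_e(s)^{d-1}ds<\infty$, then
\begin{equation}\label{eq:factorial}
\lim_{n\to\infty}\big(n!\,\err_n(G)\big)^{1/n}=d\rho\int_0^\infty\bar F^*(s)^{d-1}ds<\infty .
\end{equation}
\end{theorem}
\begin{proof}
Let $\nu=A(n)/n$, so that $A(1)/n\le\nu\le d$ and $\nu\to0$. By Lemma \ref{lem:A}, \eqref{eq:root} is equivalent to $\err_n(G)^{1/n}=\Theta(\nu)$, and the assumption for \eqref{eq:factorial} is equivalent to $A(\infty)<\infty$.

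{\it Upper bounds.} Let $\Delta_j=F_j^+-F_j^-$. By Theorem \ref{th:contraction}, $d\rho(\bar F_j^-)^{d-1}\le b+r_j$ for constants $r_j=O(\kappa^j)$. The mean value theorem then gives
\[
\Delta_{j+1}\le\bar G*\big((b+r_j)\Delta_j\big).
\]
The weight $w(s)=\exp(A(\min\{s,n\})/\nu)$ increases from $1$ to $e^n$ and satisfies $bw=\nu w'$ on $(0,n)$. Using $\bar G\le1$ for the integral of $bw$ over $[0,n]$ and $\int\bar G=1$ for the other terms, we get
\[
\bar G*\big((b+r_j)w\big)\le(\nu+b(n)+r_j)\,w .
\]
As $\Delta_0\le w$, Lemma \ref{lem:extreme} yields
\[
\err_n(G)\le e^n\prod_{j=0}^{n-1}(\nu+b(n)+r_j)\le e^{n+o(n)}(\nu+b(n))^n .
\]
In the last step we used $r_j/\nu=O(n\kappa^j)$, which gives $\sum_j\log(1+r_j/\nu)=O(\log^2n)$. Since $b(n)\le\nu$, the upper bound in \eqref{eq:root} follows. If $A(\infty)<\infty$, then $nb(n)\to0$ because $b$ is monotone and integrable. Stirling's formula then gives the upper bound in \eqref{eq:factorial}.

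{\it Lower bounds.} Let $\Gamma_j=F^*-F_j^-\geq0$. The convexity of $x^d$ gives $\Gamma_{j+1}\geq\bar G*(b\Gamma_j)$. Also $\Gamma_0(s)=\rho(\bar G*H^*)(s)\geq c\min\{s,1\}$ for some $c>0$. So for any $S>0$, with $u_{n+1}=S$,
\begin{equation}\label{eq:chain}
\err_n(G)\geq\Gamma_n(S)\geq\int_{0<u_1<\dots<u_n<S}\Gamma_0(u_1)\prod_{i=1}^nb(u_i)\,\bar G(u_{i+1}-u_i)\,du_1\cdots du_n .
\end{equation}
The part of $[0,n]$ where $b<\nu/2$ contributes at most $n\nu/2$ to $A(n)=n\nu$. The integral of $b$ over the initial interval where $b\geq\nu/2$ is thus at least $n\nu/2$. Starting from $0$, we can therefore place $n+1$ consecutive blocks in that interval such that $b$ has integral $\nu/8$ over each. Every block has length between $\nu/(8d)$ and $1/4$. Let $S$ be the end of the last block and restrict $u_i$ to block $i+1$. Then \eqref{eq:chain} gives
\[
\err_n(G)\geq\frac{c\nu}{8d}\Big(\frac{\nu\,\bar G(1/2)}8\Big)^n .
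\]
As $\E[G]=1$ implies $\bar G(1/2)>0$, this proves \eqref{eq:root}.

Finally, fix $S>0$ and $\zeta>0$. Let $U_1<\dots<U_n$ be the order statistics of $n$ independent points with density $b/A(S)$ on $[0,S]$, and let $U_{n+1}=S$. The integral in \eqref{eq:chain} equals
\[
\frac{A(S)^n}{n!}\;\E\Big[\Gamma_0(U_1)\prod_{i=1}^n\bar G(U_{i+1}-U_i)\Big].
\]
The density is bounded and bounded away from zero. With probability tending to one, we thus have $U_1\geq n^{-2}$ and all gaps are at most $\zeta$. Hence $\liminf_n(n!\,\err_n(G))^{1/n}\geq\bar G(\zeta)A(S)$. Letting $\zeta\to0$ and $S\to\infty$ proves \eqref{eq:factorial}.
\end{proof}

\begin{remark}
Equation \eqref{eq:factorial} applies whenever $G$ has a finite second moment. For exponential job sizes, $\bar F^*(s)^{1-d}=\rho+(\rho^{1-d}-\rho)e^{(d-1)s}$ by \cite[Theorem 5.1]{HVH}, and the limit equals $\frac d{d-1}\log\frac1{1-\rho^d}$.
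\end{remark}

\begin{remark}
For a power law $\bar G(s)\sim cs^{-r}$ with $r>1$, equation \eqref{eq:root} gives
\[
\log\err_n(G)\sim-\min\{1,(d-1)(r-1)\}\,n\log n .
\]
On this scale a heavy tail slows the iteration down exactly when $r<d/(d-1)$.
\end{remark}

\section{LL(d) versus other policies}\label{sec:versus}

Convergence at every load allows us to compare policies without solving for their stationary distributions. Consider the system of Section \ref{sec:model} with FCFS service. Call a dispatching policy {\it size-blind} if it sends each job to one of its $d$ sampled servers by a rule that may use the whole past and present state, but neither the size of that job nor the future. SQ(d) and LL(d) are both size-blind.

\begin{theorem}\label{th:versus}
Let $N$, $G$, $d\geq2$ and $\rho<1$ be arbitrary, and consider a stationary system with finite workloads under a size-blind policy. Let $\hat F$ be the workload cdf of a uniformly chosen server and $\hat W$ the waiting time cdf of a job. Then $\hat F\le F^*$ and $\hat W\le H^*$. The response time is therefore stochastically at least as large as the limiting LL(d) response time.
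\end{theorem}
\begin{proof}
Let $X(s)$ be the fraction of servers with workload above $s$. A job waits longer than $s$ if all its sampled servers have workload above $s$. As Poisson arrivals see time averages, Jensen's inequality gives
\begin{equation}\label{eq:jensen}
1-\hat W(s)\geq\E[X(s)^d]\geq(1-\hat F(s))^d .
\end{equation}
Truncate each workload at $s$ and average over the servers. This bounded stationary process decreases between arrivals at mean rate $\hat F(s)-\hat F(0)$. A job of size $x$ with waiting time $v$ increases it by $\min\{x,(s-v)^+\}/N$. The size and the waiting time of a job are independent, so equating the mean rates gives
\[
\hat F(s)-\hat F(0)=\lambda(\bar G*\hat W)(s).
\]
Letting $s\to\infty$ shows that $\hat F(0)=1-\rho$. By \eqref{eq:jensen} we then have $\hat F\le T\hat F$, and hence $\hat F\le T^n\hat F$ for all $n$. Theorem \ref{th:contraction} gives $\hat F\le F^*$, and \eqref{eq:jensen} gives $\hat W\le H^*$. Adding an independent job size preserves the stochastic order.
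\end{proof}

\begin{remark}
The bounds pass to any weak limit as $N\to\infty$. They thus extend the stochastic ordering between SQ(d) and LL(d) in \cite[Theorem 7.3]{HVH} to general job sizes, although not the monotonicity of the ratio of the tails that is also proved there. When all servers are inspected, optimality properties of least-workload routing in convex orderings are classical, see \cite{Daley}.
\end{remark}

\section{Conclusions}\label{sec:concl}

The fixed point iteration for the limiting LL(d) workload distribution converges at every load below one and for every job size distribution with finite mean. We identified its optimal distribution-free geometric rate. We also showed that, for fixed $d$, a small fixed tolerance takes $\Theta(\log^2\frac1{1-\rho})$ iterations in the worst case, and we related the speed for a given job size distribution to its tail. These results confirm the fast convergence observed numerically in \cite{HVH}.

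Corollary \ref{cor:count} does not determine the order of the number of iterations for tolerances of size $(1-\rho)^{1/2+o(1)}$. We made no attempt to optimize the constant in Theorem \ref{th:upper}. All bounds concern the exact operator $T$, so the error caused by discretizing the convolution has to be accounted for separately.

\end{document}
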